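# Disturbance-driven growth of a leaderless bearing-only formation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Several standard bearing-only control laws leave the size of a leaderless formation invariant. This paper determines what happens to the size under a bounded disturbance that is a given function of time. The agents are single integrators on an undirected graph, the target is infinitesimally bearing rigid, and the scaling component of the disturbance has a bounded integral. For a class of continuous laws, we find the size up to constant factors, at all times and from every initial configuration, by a variational formula in the matched disturbance. The class contains the Zhao–Zelazo law and a recent smooth adaptive law. Under these two laws, the size stays bounded if and only if the low-pass filtered matched disturbance is square integrable. A matched disturbance with nonzero mean causes linear growth, and a nonzero periodic one with zero mean causes growth like $t^{1/3}$, with an explicit constant. In contrast, the adaptive sliding-mode law has a conserved quantity that ties its gains to the scale, and both stay bounded. Solutions are continued through collisions in the sense of Filippov.

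## I. Introduction

Formation control asks a team of vehicles to reach and hold a geometric pattern using local measurements. Its methods are usually classified by the quantity that each agent senses [1]. Bearing-only methods need just the directions to the neighbors, which a camera can supply. However, dilating a formation changes none of its bearings, so the bearings of a leaderless formation do not determine its size.

Zhao and Zelazo [2] gave a bearing-only law that leaves the size invariant and stabilizes any infinitesimally bearing rigid target. Finite-time variants [3], [4] share this invariance. The size can also be fixed by tracking a persistently exciting target [5], but here the desired bearings are constant.

Less is known about perturbed leaderless formations. Bae *et al.* [6] bound the bearing error locally, for small disturbances and a law that also uses ranges. Their bound involves eigenvalues taken along the whole trajectory, and these depend on the size. García de Marina [7], extending the analysis of mismatched distances in [8], shows locally that small constant sensor biases can change the scale linearly in time. That theory excludes time-varying perturbations and actuation errors.

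The closest work is that of Trinh, Nguyen, Tran and Pham [9]. They split the disturbance into matched, translational and scaling parts. They then propose an adaptive sliding-mode bearing-only law, together with a smooth version that avoids chattering. For their displacement-based laws, the splitting is taken at the *target*. For these two bearing-only laws it is taken at the *current configuration*: either the disturbance is orthogonal to that configuration, so that the size is constant, or bounds on the size are assumed. An external disturbance does not adjust itself to the current configuration. This raises the question studied here: does a bearing-only formation keep a bounded size when the disturbance is matched at the target?

We answer it for bounded disturbances whose scaling part has a bounded integral. For a class of continuous laws containing those of [2]–[4] and the smooth law of [9], the answer is in general no. Theorem III.1 gives the size up to constant factors, with no smallness condition on the disturbance or the initial error. For the law of [2] and the smooth law of [9], it reads

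$$
1+\text{size}(t)\ \asymp\ \inf_{\tau\ge1}\Big\{\tau+\int_0^t\|\mathbf w_\tau\|^2\Big\},
$$

where $\mathbf w_\tau$ is the exponential moving average of the matched disturbance with time constant $\tau$. Theorem III.2 gives exact asymptotics for periodic matched disturbances of zero mean. For the adaptive sliding-mode law the answer is yes (Theorem IV.1), and the orthogonality and size assumptions of [9] are not needed. Smoothing that law therefore turns a finite change of size into an unbounded one.

We use the disturbance splitting of [9] and two facts from [2]: the control is orthogonal to the current configuration, and its component along the target is nonnegative. The main new step is to bound the integral of that component from both sides by one functional of the disturbance.

Section II states the problems. Sections III and IV treat the continuous laws and the sliding-mode law. Section V works out two examples, and Section VI concludes.

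## II. Problem formulation

### A. Bearing rigidity theory

Let $\mathcal G$ be an undirected graph with $n\ge2$ vertices and $m$ edges. Let $\mathbf p\in\mathbb R^{dn}$, $d\ge2$, stack the positions $\mathbf p_i$. If the $k$th edge is $(i,j)$, write $\mathbf z_k=\mathbf p_j-\mathbf p_i=\mathbf H_k\mathbf p$, so that $\|\mathbf H_k\|=\sqrt2$. When $\mathbf z_k\ne\mathbf 0$, its bearing is $\mathbf g_k=\mathbf z_k/\|\mathbf z_k\|$. For a unit vector $\mathbf g$, let $\mathbf P_{\mathbf g}=\mathbf I_d-\mathbf g\mathbf g^\top$.

The target $\mathbf p^*$ has distinct points and bearings $\mathbf g_k^*$. Let $\mathbf r^*$ be the target centered at its centroid and normalized to $\|\mathbf r^*\|=1$. Then $\mathbf H_k\mathbf r^*=\ell_k\mathbf g_k^*$ with $\ell_k>0$.

Throughout, the target is infinitesimally bearing rigid [2]. This means that the kernel of

$$
\mathbf L_{\rm b}^*=\sum_k\mathbf H_k^\top\mathbf P_{\mathbf g_k^*}\mathbf H_k
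$$

is spanned by the translations and $\mathbf r^*$. Let $\mathcal X$ be the orthogonal complement of this kernel and $\boldsymbol\Pi$ the orthogonal projection onto $\mathcal X$. Let $\lambda$ be the smallest positive eigenvalue of $\mathbf L_{\rm b}^*$.

With $\bar{\mathbf p}$ the centroid, decompose

$$
\mathbf r\triangleq\mathbf p-\mathbf 1_n\otimes\bar{\mathbf p}=s\,\mathbf r^*+\boldsymbol\delta,\qquad \boldsymbol\delta\in\mathcal X. \tag{1}
$$

We call $\rho=\|\mathbf r\|$ the *size*, $s$ the *signed scale*, and $\boldsymbol\delta$ the *formation error*. Put $\boldsymbol\eta_k=\mathbf P_{\mathbf g_k}\mathbf g_k^*$. The first inequality below is the usual rigidity estimate; compare [2], [9].

**Lemma II.1.** *Let $\theta_k=\|\boldsymbol\eta_k\|$ if $\mathbf z_k\neq\mathbf 0$, and let $\theta_k\in[0,1]$ be arbitrary otherwise. Then*

$$
\lambda\|\boldsymbol\delta\|^2\le2\rho^2\sum_k\theta_k^2,\qquad \rho\,\theta_k\le\big(1+\sqrt2/\ell_k\big)\|\boldsymbol\delta\|. \tag{2}
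$$

*Proof.* When $\mathbf z_k\ne\mathbf 0$, $\theta_k$ is the sine of the angle between $\mathbf g_k$ and $\mathbf g_k^*$. Hence, in all cases,

$$
\|\mathbf P_{\mathbf g_k^*}\mathbf H_k\boldsymbol\delta\|=\|\mathbf P_{\mathbf g_k^*}\mathbf z_k\|=\|\mathbf z_k\|\theta_k\le\sqrt2\rho\,\theta_k .
$$

Squaring and summing gives the first inequality.

Next, $\mathbf z_k=s\ell_k\mathbf g_k^*+\mathbf H_k\boldsymbol\delta$. If $\mathbf z_k\ne\mathbf 0$, applying $\mathbf P_{\mathbf g_k}$ gives

$$
s\ell_k\boldsymbol\eta_k=-\mathbf P_{\mathbf g_k}\mathbf H_k\boldsymbol\delta. \tag{3}
$$

If $\mathbf z_k=\mathbf 0$, then $|s|\ell_k=\|\mathbf H_k\boldsymbol\delta\|$. In both cases $|s|\theta_k\le\sqrt2\|\boldsymbol\delta\|/\ell_k$. Now use $\rho\le|s|+\|\boldsymbol\delta\|$. ∎

### B. Problem formulation

The agents obey

$$
\dot{\mathbf p}=\mathbf u+\mathbf d(t), \tag{4}
$$

where $\mathbf d$ is measurable and $\|\mathbf d(t)\|\le\beta$ for some $\beta>0$. As in [9, Sec. III-B], write

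$$
\mathbf d=\mathbf w+\mathbf 1_n\otimes\mathbf f_2+f_3\mathbf r^*,\qquad \mathbf w\in\mathcal X,\qquad F(t)=\int_0^tf_3. \tag{5}
$$

We call $\mathbf w$ the *matched disturbance*.

**Assumption II.1.** There is $F_0\ge0$ such that $|F(t)|\le F_0$ for all $t\ge0$.

This is weaker than [9, Assumption III.1], which bounds $\int|f_3|$. All the growth found below already occurs when $f_3\equiv0$.

The main control laws of this paper have the form

$$
\mathbf u=\sum_k\mathbf H_k^\top\mathbf v_k,\qquad \mathbf z_k^\top\mathbf v_k=0. \tag{6}
$$

Thus edge $(i,j)$ adds $\mathbf v_k$ to the input of agent $j$ and $-\mathbf v_k$ to that of agent $i$. Define

$$
D=\mathbf r^{*\top}\mathbf u=\sum_k\ell_k\,\mathbf g_k^{*\top}\mathbf v_k,\qquad A(t)=\int_0^tD. \tag{7}
$$

By (6), $\mathbf u$ is orthogonal to the translations and $\mathbf r^\top\mathbf u=0$. Therefore

$$
s=s(0)+F+A,\quad \dot{\boldsymbol\delta}=\boldsymbol\Pi\mathbf u+\mathbf w,\quad \boldsymbol\delta^\top\mathbf u=-sD,\quad \rho\dot\rho=\mathbf r^\top\mathbf d. \tag{8}
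$$

We treat the agents as points and understand solutions in the sense of Filippov [10], also at collisions. The Filippov set of a sum lies in the sum of the Filippov sets [11]. So, along a solution, (6) holds with measurable $\mathbf v_k$. Each $\mathbf v_k$, jointly with the derivative of its adaptive gain if there is one, lies in the convex hull of its limiting values. The right-hand sides grow at most linearly, so solutions exist for all $t\ge0$. Our estimates hold for every solution, and differential relations are meant almost everywhere.

**Problem II.1.** Determine the growth of $\rho(t)$ in terms of $\mathbf w$ under continuous bearing-only laws.

**Problem II.2.** Decide whether the adaptive sliding-mode law of [9] keeps $\rho$ and its gains bounded.

## III. Bearing-only formation control with continuous laws

We first describe the class of laws and show that the size is comparable to $A$. We then estimate $A$ in terms of the disturbance and derive growth rates.

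### A. Control laws

For $a,\nu>0$, consider

$$
\mathbf v_k=a\|\boldsymbol\eta_k\|^{\nu-1}\boldsymbol\eta_k, \tag{9}
$$

with $\mathbf v_k=\mathbf 0$ when $\boldsymbol\eta_k=\mathbf 0$. The case $\nu=1$ is the law of [2], and powers $\nu<1$ are used for finite-time control [3], [4]. The smooth adaptive law of [9, Sec. IV-D] is

$$
\mathbf v_k=\Big(k_p+\frac{\gamma_k}{\|\boldsymbol\eta_k\|+\varepsilon}\Big)\boldsymbol\eta_k,\qquad
\dot\gamma_k=k_\gamma\Big(\frac{\|\boldsymbol\eta_k\|^2}{\|\boldsymbol\eta_k\|+\varepsilon}-\alpha\gamma_k\Big), \tag{10}
$$

where $k_p,k_\gamma,\varepsilon,\alpha,\gamma_k(0)>0$.

We say that a law of the form (6) has *order $\nu$* if there are constants $a_\pm>0$ such that, along its solutions,

$$
\|\mathbf v_k\|\le a_+\theta_k^{\nu},\qquad \mathbf g_k^{*\top}\mathbf v_k\ge a_-\theta_k^{1+\nu}, \tag{11}
$$

for some $\theta_k$ as in Lemma II.1.

It suffices to check (11) away from collisions. Indeed, the values taken there lie in the closed convex set

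$$
\big\{\mathbf v:\ \|\mathbf v\|\le a_+,\ \ \mathbf g_k^{*\top}\mathbf v\ge a_-(\|\mathbf v\|/a_+)^{1+1/\nu}\big\}.
$$

At a collision we can therefore take $\theta_k=(\|\mathbf v_k\|/a_+)^{1/\nu}$.

Since $\mathbf g_k^{*\top}\boldsymbol\eta_k=\|\boldsymbol\eta_k\|^2$, the law (9) has order $\nu$. By equivalence of norms, so does $\mathbf v_k=a\mathbf P_{\mathbf g_k}\mathrm{sig}(\boldsymbol\eta_k)^\nu$, where the signed power is taken componentwise. The law (10) has order $1$, because $0\le\gamma_k\le\max\{\gamma_k(0),1/\alpha\}$.

Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $\mathcal G,\mathbf p^*,\nu,a_\pm,\beta,F_0$ and $\rho(0)$. We write $X\asymp Y$ for $cY\le X\le CY$.

### B. Effects of the matched disturbance

With $\theta=\max_k\theta_k$, (11) gives $D\ge c\theta^{1+\nu}$ and $\|\mathbf u\|\le C\theta^\nu$. In particular, $\mathbf u$ is bounded and $A$ is nondecreasing. Together with (2), we obtain

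$$
\|\mathbf u\|\le CD^{\frac{\nu}{1+\nu}},\qquad \|\boldsymbol\delta\|\le C\rho D^{\frac1{1+\nu}},\qquad \rho^\nu\|\mathbf u\|\le C\|\boldsymbol\delta\|^\nu. \tag{12}
$$

The mechanism of growth is now visible. The matched disturbance moves $\mathbf r$ without changing $s$. The control moves $\mathbf r$ back toward the target along a sphere, which increases $s$. By (8), these increases accumulate.

**Lemma III.1.** *Under Assumption II.1 and a law of order $\nu$, $1+\rho(t)\asymp1+A(t)$ for all $t\ge0$.*

*Proof.* By (8),

$$
A\le\rho+\rho(0)+F_0,\qquad |s|\le\rho(0)+F_0+A .
$$

The first inequality is one half of the claim. The second gives $\rho\le\sqrt2|s|\le C(1+A)$ whenever $\|\boldsymbol\delta\|\le|s|$.

Suppose that $\|\boldsymbol\delta(t)\|>|s(t)|$. Let $t_0$ be the last earlier time with $\|\boldsymbol\delta\|\le|s|$, or $t_0=0$ if there is none. On $(t_0,t)$ we have $\|\boldsymbol\delta\|/\rho>1/\sqrt2$, so $D\ge c$ by (12). Hence $\dot\rho\le\beta\le CD$ there, and

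$$
\rho(t)\le\rho(t_0)+CA(t)\le C(1+A(t)).\qquad∎
$$

### C. Growth analysis

Call a pair $(\tau,\boldsymbol\xi)$ *admissible* on $[0,t]$ if $\tau\ge1$ and $\boldsymbol\xi:[0,t]\to\mathcal X$ is Lipschitz with $\|\boldsymbol\xi\|\le\tau$. Its cost is

$$
J(\tau,\boldsymbol\xi)=\tau+\int_0^t\Big[\big(\|\boldsymbol\xi\|/\tau\big)^{1+\nu}+\|\mathbf w-\dot{\boldsymbol\xi}\|^{1+1/\nu}\Big]. \tag{13}
$$

Let $\Phi_\nu(t)$ be the infimum of $J$ over admissible pairs. It depends only on $\mathbf w$, $\nu$ and $t$.

One may read $\tau$ as a trial size, $\boldsymbol\xi$ as the deformation that is tolerated, and $\mathbf w-\dot{\boldsymbol\xi}$ as the part of the disturbance that is resisted. The construction resembles Peetre's $K$-functional [12].

**Theorem III.1 (Size of the formation).** *Suppose that Assumption II.1 holds and the control law has order $\nu$. Then every solution satisfies*

$$
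1+\rho(t)\asymp\Phi_\nu(t),\qquad t\ge0. \tag{14}
$$

*Proof.* Fix $t$. By Lemma III.1, it suffices to compare $\Phi_\nu(t)$ with $1+A(t)$.

*Lower bound on $A$.* Take $\boldsymbol\xi=\boldsymbol\delta$ and $\tau=1+\max_{[0,t]}\rho$. This pair is admissible. Since $A$ is nondecreasing, Lemma III.1 gives $\tau\le C(1+A(t))$. By (8), $\mathbf w-\dot{\boldsymbol\xi}=-\boldsymbol\Pi\mathbf u$. By (12), both terms of the integrand in (13) are then at most $CD$. Hence $\Phi_\nu(t)\le C(1+A(t))$.

*Upper bound on $A$.* Let $(\tau,\boldsymbol\xi)$ be any admissible pair. Put

$$
\mathbf y=\mathbf w-\dot{\boldsymbol\xi},\qquad \mathbf q=\mathbf r-\boldsymbol\xi-F\mathbf r^*,\qquad N=\sqrt{(1+4F_0)^2\tau^2+\|\mathbf q\|^2}.
$$

Then $N\ge\max\{\tau,4F_0\}$ and $\rho\le\|\mathbf q\|+\tau+F_0\le3N$. Also $\dot{\mathbf q}=\mathbf u+\mathbf y$. Since $\mathbf r^\top\mathbf u=0$ and $\mathbf y\in\mathcal X$,

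$$
N\dot N=-FD-\boldsymbol\xi^\top\mathbf u+(\boldsymbol\delta-\boldsymbol\xi)^\top\mathbf y .
$$

Divide by $N$ and use (12). Then apply Young's inequality with the conjugate exponents $1+\nu$ and $1+1/\nu$:

$$
\begin{aligned}
\dot N&\le\frac D4+C\frac{\|\boldsymbol\xi\|}{\tau}D^{\frac\nu{1+\nu}}+CD^{\frac1{1+\nu}}\|\mathbf y\|+\frac{\|\boldsymbol\xi\|}{\tau}\|\mathbf y\|\\
&\le\frac D2+C\Big[\big(\|\boldsymbol\xi\|/\tau\big)^{1+\nu}+\|\mathbf y\|^{1+1/\nu}\Big].
\end{aligned}
$$

As $N(0)\le C\tau$, integration gives $N(t)\le\frac12A(t)+CJ(\tau,\boldsymbol\xi)$. On the other hand, (8) gives

$$
N(t)\ge\mathbf r^{*\top}\mathbf q(t)=s(0)+A(t).
$$

Since $J\ge1$, it follows that $1+A(t)\le CJ(\tau,\boldsymbol\xi)$. Take the infimum over admissible pairs. ∎

For $\nu=1$, the infimum reduces to one over a single parameter. Define the moving average $\mathbf w_\tau$ by

$$
\tau\dot{\mathbf w}_\tau=\mathbf w-\mathbf w_\tau,\qquad \mathbf w_\tau(0)=\mathbf 0. \tag{15}
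$$

**Corollary III.1 (Boundedness criterion).** *Suppose that Assumption II.1 holds and the law has order $1$. Then every solution satisfies*

$$
1+\rho(t)\asymp\inf_{\tau\ge1}\Big\{\tau+\int_0^t\|\mathbf w_\tau\|^2\Big\}. \tag{16}
$$

*Moreover, $\rho$ is bounded if and only if $\int_0^\infty\|\mathbf w_1\|^2<\infty$.*

*Proof.* See Appendix A. ∎

Call $\mathbf w$ *persistent* if there are $T,b>0$ such that every interval of length $T$ contains times $t_1<t_2$ with $\|\int_{t_1}^{t_2}\mathbf w\|\ge b$. Every periodic $\mathbf w$ that is not almost everywhere zero is persistent.

**Corollary III.2 (Growth rates).** *Under the assumptions of Theorem III.1, every solution has the following properties, with constants that may also depend on $\mathbf w$.*

*i. If $\mathbf w$ is persistent, then $1+\rho(t)\ge c(1+t)^{1/(2+\nu)}$ and $s(t)\to+\infty$.*

*ii. If $\int_0^t\mathbf w$ is bounded, then $\rho(t)\le C(1+t)^{1/(2+\nu)}$ and $\boldsymbol\delta$ is bounded.*

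*iii. If $\frac1t\int_0^t\mathbf w\to\bar{\mathbf w}\ne\mathbf 0$, then $1+\rho(t)\asymp1+t$ and $\limsup_{t\to\infty}\|\boldsymbol\delta(t)\|/t>0$.*

*iv. If $\mathbf w=h(t)\mathbf w_0$, where $\mathbf w_0\in\mathcal X$ is a unit vector and $h\ge0$ is nonincreasing, then $1+\rho(t)\asymp1+\int_0^th^{1+1/\nu}$.*

*Proof.* For an admissible pair, write $\mathbf y=\mathbf w-\dot{\boldsymbol\xi}$.

i. Let $I\subset[0,t]$ be an interval of length $T$. If $\int_I\|\mathbf y\|\ge b/8$, Jensen's inequality gives $\int_I\|\mathbf y\|^{1+1/\nu}\ge c$.

Otherwise $\|\boldsymbol\xi(t_2)-\boldsymbol\xi(t_1)\|\ge7b/8$, so $\|\boldsymbol\xi\|\ge7b/16$ at $t_1$ or $t_2$. Note that $t_2-t_1\ge b/\beta$. On the subinterval of $[t_1,t_2]$ of length $b/(8\beta)$ adjacent to that point, $\boldsymbol\xi$ changes by at most $b/4$. Thus $\|\boldsymbol\xi\|\ge3b/16$ there.

In both cases $I$ contributes at least $c\tau^{-1-\nu}$ to (13). Hence

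$$
J\ge\tau+c\lfloor t/T\rfloor\tau^{-1-\nu}\ge c(1+t)^{1/(2+\nu)}.
$$

Theorem III.1 gives the bound on $\rho$. Lemma III.1 and (8) then give $s\to+\infty$.

ii. Let $\mathbf W(t)=\int_0^t\mathbf w$. The choice $\boldsymbol\xi=\mathbf W$ and $\tau=(1+\sup\|\mathbf W\|)(1+t)^{1/(2+\nu)}$ gives the bound on $\rho$.

If $A$ is bounded, so are $\rho$ and $\boldsymbol\delta$. Otherwise $s\to+\infty$. For $\mathbf e=\boldsymbol\delta-\mathbf W$ and $s>0$, (8) and (12) give

$$
\mathbf e^\top\dot{\mathbf e}=-sD-\mathbf W^\top\mathbf u\le\Big(\frac{\|\boldsymbol\delta\|}{\rho}\Big)^{\nu}\Big(C-c\,\frac{s\|\boldsymbol\delta\|}{\rho}\Big).
$$

Since $s\|\boldsymbol\delta\|/\rho\ge\min\{s,\|\boldsymbol\delta\|\}/\sqrt2$, the right side is negative once $s$ and $\|\mathbf e\|$ exceed fixed thresholds. Thus $\mathbf e$ and $\boldsymbol\delta$ are bounded.

iii. By Hölder's inequality,

$$
\Big\|\int_0^t\mathbf w\Big\|\le2\tau+\int_0^t\|\mathbf y\|\le2J+t^{\frac1{1+\nu}}J^{\frac\nu{1+\nu}}.
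$$

So $J\ge ct$ for large $t$. The upper bound follows from $\dot\rho\le\beta$.

If $\|\boldsymbol\delta\|=o(t)$, then $\mathbf u\to\mathbf 0$ by (12). By (8) this gives $\boldsymbol\delta(t)/t\to\bar{\mathbf w}$, a contradiction.

iv. The pair $(1,\mathbf 0)$ gives the upper bound. Let $\psi=h^{1/\nu}$ and $E=\int_0^th^{1+1/\nu}$. Since $\psi$ is nonincreasing, integration by parts gives $|\int_0^t\psi\,\mathbf w_0^\top\dot{\boldsymbol\xi}|\le2\tau\psi(0)$. By Young's inequality,

$$
E=\int_0^t\psi\,\mathbf w_0^\top(\dot{\boldsymbol\xi}+\mathbf y)\le2\tau\psi(0)+\frac{E}{1+\nu}+\frac{\nu}{1+\nu}\int_0^t\|\mathbf y\|^{1+1/\nu}.
$$

Hence $E\le CJ$. ∎

**Remark III.1.** The ultimate bound for (10) in [9, Theorem IV.3] is derived for disturbances that are matched at the current configuration. Claim iii shows that it does not extend to external disturbances. Every nonzero constant $\mathbf w$, however small, makes the formation error unbounded, for all gains and all initial conditions. Claim iv shows that even a disturbance tending to zero can cause unbounded growth, with any exponent in $(0,1)$.

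### D. Periodic disturbances

Let $\mathbf w$ be $T$-periodic with zero mean and not almost everywhere zero. Define

$$
\Psi(\mathbf x)=\sum_k\ell_k^{-\nu}\|\mathbf P_{\mathbf g_k^*}\mathbf H_k\mathbf x\|^{1+\nu}.
$$

This function is continuously differentiable. By rigidity, it is strictly convex and coercive on $\mathcal X$.

The primitives of $\mathbf w$ with values in $\mathcal X$ are periodic and differ by constants. Exactly one of them, $\mathbf W^*$, minimizes $\frac1T\int_0^T\Psi(\mathbf W)$. Let $K$ be the minimum. It is positive because $\mathbf W^*$ is not constant.

**Theorem III.2 (Exact growth law).** *Suppose that Assumption II.1 holds and $\mathbf w$ is as above. Consider the law (9), or the law (10) with $\nu=1$ and $a=k_p$. Then every solution satisfies, as $t\to\infty$,*

$$
\frac{\rho(t)}{\big((2+\nu)\,aK\,t\big)^{1/(2+\nu)}}\to1,\qquad \boldsymbol\delta(t)-\mathbf W^*(t)\to\mathbf 0, \tag{17}
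$$

*and $\|\mathbf g_k-\mathbf g_k^*\|=O(t^{-1/(2+\nu)})$ for every edge.*

*Proof.* See Appendix B. ∎

**Remark III.2.** Here the bearings converge from every initial configuration, including the reversed target $-\mathbf r^*$. However, $\mathbf W^*$ solves the uncontrolled equation $\dot{\boldsymbol\delta}=\mathbf w$. In the limit the oscillation is not attenuated at all, and the bearing errors vanish because the formation grows. A larger gain $a$ only speeds up the growth. The adaptive parameters $k_\gamma,\varepsilon,\alpha$ do not appear in (17).

### E. Other continuous control laws

Growth cannot be avoided by choosing another continuous memoryless law that preserves the size, even a centralized one. The proof uses self-similar motions like those found in [7] for sensor biases.

**Proposition III.1.** *Let $\mathbf u=\mathbf U(\mathbf g)$ be defined and continuous near $\mathbf g^*$, with $\mathbf U(\mathbf g^*)=\mathbf 0$ and $\mathbf r^\top\mathbf u=0$. Suppose that, for $\mathbf d=\mathbf 0$, some solution with $\boldsymbol\delta(0)\ne\mathbf 0$ has $\mathbf r\to\mathbf r^*$. Then there are arbitrarily small constant matched disturbances for which a solution starting arbitrarily close to $\mathbf r^*$ grows linearly.*

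*Proof.* Along the given solution, $\rho\equiv1$, $s(0)<1$ and $s\to1$. So there are unit vectors $\mathbf r_0$, arbitrarily close to $\mathbf r^*$, at which $\dot s=\mathbf r^{*\top}\mathbf u>0$. Let $\mathbf u_0$ be the input at $\mathbf r_0$ with its translational part removed, and put

$$
\mu=\frac{\mathbf r^{*\top}\mathbf u_0}{\mathbf r^{*\top}\mathbf r_0}>0,\qquad \mathbf w=\mu\mathbf r_0-\mathbf u_0\in\mathcal X .
$$

The motion $\mathbf r(t)=(1+\mu t)\mathbf r_0$ has constant bearings and solves $\dot{\mathbf r}=\mathbf u_0+\mathbf w$. Finally, $\mathbf w\to\mathbf 0$ as $\mathbf r_0\to\mathbf r^*$. ∎

**Remark III.3.** Giving up the invariance of $\rho$ removes the growth when the gain is large enough. Take $\mathbf v_k=-a\mathbf P_{\mathbf g_k^*}\mathbf g_k$, a continuous counterpart of the law in [9, Sec. III-D]. Then $D=0$, so $s=s(0)+F$. Also,

$$
\boldsymbol\delta^\top\mathbf u=-a\sum_{\mathbf z_k\ne\mathbf 0}\frac{\|\mathbf P_{\mathbf g_k^*}\mathbf z_k\|^2}{\|\mathbf z_k\|}\le-\frac{a\lambda\|\boldsymbol\delta\|^2}{\sqrt2\,\rho}.
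$$

With $\chi=\sqrt2\beta/(a\lambda)$, this gives $\frac{d}{dt}\|\boldsymbol\delta\|\le\beta\big(1-\|\boldsymbol\delta\|/(\chi\rho)\big)$ whenever $\boldsymbol\delta\neq\mathbf 0$. If $\chi<1$ and Assumption II.1 holds, then

$$
\limsup_{t\to\infty}\|\boldsymbol\delta\|\le\frac{\chi\,(|s(0)|+F_0)}{\sqrt{1-\chi^2}} .
$$

The drawback is that this law cannot change the sign of $s$, so it does not correct a reversed formation.

## IV. Adaptive sliding-mode bearing-only formation control

This section solves Problem II.2. We derive a conservation law, use it to prove stability, and then estimate the total change of scale.

### A. Control law

The law of [9, Sec. IV-A] is

$$
\mathbf v_k=\gamma_k\mathbf P_{\mathbf g_k}\operatorname{sgn}(\boldsymbol\eta_k),\qquad \dot\gamma_k=k_\gamma\|\boldsymbol\eta_k\|_1,\qquad \gamma_k(0)>0, \tag{18}
$$

with $k_\gamma>0$ and the signum taken componentwise. In this section we set $\theta_k=0$ at collisions. Define

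$$
\Gamma=\frac1{2k_\gamma}\sum_k\ell_k\gamma_k^2,\qquad \Lambda=\sum_k\frac1{\ell_k}.
$$

**Lemma IV.1 (Conservation law).** *For every bounded disturbance, every solution of (4), (18) satisfies $A=\Gamma-\Gamma(0)$. Equivalently,*

$$
s(t)-F(t)-\Gamma(t)\quad\text{is constant}. \tag{19}
$$

*Proof.* Away from collisions, $\mathbf g_k^{*\top}\mathbf P_{\mathbf g_k}\operatorname{sgn}(\boldsymbol\eta_k)=\|\boldsymbol\eta_k\|_1$. Hence

$$
k_\gamma\,\mathbf g_k^{*\top}\mathbf v_k=\gamma_k\dot\gamma_k,\qquad \dot\gamma_k\ge k_\gamma\theta_k,\qquad \|\mathbf v_k\|\le\sqrt d\,\gamma_k. \tag{20}
$$

These relations pass to limits of states. At a fixed state they define a convex set of pairs $(\mathbf v_k,\dot\gamma_k)$. They therefore hold along Filippov solutions. The first one and (7) give $D=\dot\Gamma$. ∎

### B. Stability analysis

**Theorem IV.1.** *Suppose that $\|\mathbf d\|\le\beta$ and $F(t)\ge-F_0$ for all $t\ge0$. Every solution of (4), (18) has the following properties.*

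*i. The gains $\gamma_k$ converge to finite limits.*

*ii. There is a function $\epsilon(t)\to0$ such that $\|\boldsymbol\delta(t)\|^2\le\epsilon(t)\rho(t)$.*

*iii. If Assumption II.1 holds, then $\rho$ is bounded and $\boldsymbol\delta\to\mathbf 0$.*

*iv. If $s(0)>F_0$, then there are no collisions after some finite time, and $\mathbf g_k\to\mathbf g_k^*$ for every edge.*

*Proof.* i. The gains are nondecreasing, so it suffices to bound them. If $A(t)\le F_0-s(0)$ for all $t$, Lemma IV.1 does so.

Otherwise, choose $t_1$ with $A(t_1)>F_0-s(0)$. By (8), $s>0$ on $[t_1,\infty)$. On that interval,

$$
\|\mathbf r/\rho-\mathbf r^*\|^2=2(1-s/\rho)\le2(1-s^2/\rho^2)=2\|\boldsymbol\delta\|^2/\rho^2 .
$$

Let $\kappa=2\beta/\sqrt\lambda$. By (8), (2) and (20),

$$
\frac{d}{dt}(\rho-s)=\mathbf d^\top\Big(\frac{\mathbf r}{\rho}-\mathbf r^*\Big)-D\le\kappa\sum_k\theta_k-D\le\frac1{k_\gamma}\sum_k(\kappa-\ell_k\gamma_k)\dot\gamma_k .
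$$

Therefore

$$
V=\rho-s+\frac1{2k_\gamma}\sum_k\frac{(\ell_k\gamma_k-\kappa)^2}{\ell_k} \tag{21}
$$

is nonincreasing on $[t_1,\infty)$. Since $\rho\ge s$, the gains are bounded.

ii. By claim i and (20), $\int_0^\infty\sum_k\theta_k<\infty$, and $\mathbf r$ is Lipschitz with some constant $B>0$.

Suppose that $h=\|\boldsymbol\delta(t)\|>0$. On $[t,t+h/(2B)]$ we have $\|\boldsymbol\delta\|\ge h/2$ and $\rho\le\frac32\rho(t)$. Integrating $\|\boldsymbol\delta\|/\rho$ over this interval and using (2) gives

$$
\frac{h^2}{6B\rho(t)}\le\sqrt{\frac2\lambda}\int_t^\infty\sum_k\theta_k .
$$

The right side tends to zero.

iii. By claim i and (19), $s$ is bounded. Claim ii gives $\|\boldsymbol\delta\|^2\le\epsilon(t)(|s|+\|\boldsymbol\delta\|)$, so $\boldsymbol\delta\to\mathbf 0$.

iv. We have $\rho\ge s\ge s(0)-F_0>0$. By claim ii, $\|\boldsymbol\delta\|^2/\rho^2\le\epsilon(t)/\rho\to0$. Hence $\mathbf r/\rho\to\mathbf r^*$, whose points are distinct. ∎

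The gain term in (21) is the usual one in adaptive control and is also used in [9]. The difference is the term $\rho-s$ in place of a squared error. Its gradient does not depend on the size, so no bound on the size has to be assumed.

### C. Total change of scale

By (8), $A(\infty)$ is the total increase of the signed scale caused by the controller.

**Corollary IV.1.** *Suppose that Assumption II.1 holds, $s(0)>F_0$, and $\mathbf w$ is uniformly continuous. Let $\beta_\infty=\limsup_{t\to\infty}\|\mathbf w(t)\|$. Then, under (18),*

$$
\frac{\beta_\infty^2}{4d\Lambda k_\gamma}-\Gamma(0)\ \le\ A(\infty)\ \le\ \frac{8\Lambda\beta^2}{\lambda k_\gamma}+\Gamma(0)+2\big(\rho(0)-s(0)\big). \tag{22}
$$

*Proof.* We may take $t_1=0$ in the preceding proof. From $\ell_k^2\gamma_k^2\le2(\ell_k\gamma_k-\kappa)^2+2\kappa^2$ we get $\Gamma\le2V(0)+\kappa^2\Lambda/k_\gamma$. Moreover,

$$
V(0)\le\rho(0)-s(0)+\Gamma(0)+\frac{\kappa^2\Lambda}{2k_\gamma}.
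$$

Since $A=\Gamma-\Gamma(0)$, this proves the upper bound.

By (20) and the Cauchy–Schwarz inequality,

$$
\|\mathbf u\|^2\le2d\Big(\sum_k\gamma_k\Big)^2\le4d\Lambda k_\gamma\Gamma(\infty).
$$

Since $\boldsymbol\delta\to\mathbf 0$, (8) gives $\int_t^{t+h}(\mathbf w+\boldsymbol\Pi\mathbf u)\to\mathbf 0$ for each $h>0$. Divide by $h$, let $t\to\infty$, and then let $h\to0$. Uniform continuity yields $\beta_\infty^2\le4d\Lambda k_\gamma\Gamma(\infty)$, which is the lower bound. ∎

When $\beta_\infty$ is comparable to $\beta$, adapting to the unknown bound thus enlarges the formation by a total amount of order $\beta^2/k_\gamma$, up to the initial terms in (22).

## V. Examples

The following examples are evaluated analytically.

### A. Example 1: Two agents

Let $d=2$, $\mathbf g^*=[1,0]^\top$ and $\mathbf z=[Z,Y]^\top$. Take the matched disturbance $\mathbf d_2=-\mathbf d_1=[0,\,b(t)/2]^\top$. Under (9) with $\nu=1$,

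$$
\dot Z=\frac{2aY^2}{Z^2+Y^2},\qquad \dot Y=-\frac{2aZY}{Z^2+Y^2}+b(t).
$$

For constant $b>0$, the ray $Y/Z=b/(2a)$, $Z>0$, is invariant. The agents separate along it at speed $b^2/\sqrt{b^2+4a^2}$, in agreement with Corollary III.2 iii.

For $b(t)=b_0\cos\omega t$ with $b_0,\omega>0$, we have $\ell_1=\sqrt2$ and $K=b_0^2/(2\sqrt2\,\omega^2)$. Theorem III.2 gives

$$
\|\mathbf z(t)\|\sim\big(3ab_0^2\,t/\omega^2\big)^{1/3}.
$$

Under (18), in contrast, $Z-\gamma^2/k_\gamma$ is constant, and $Z$ converges for every bounded $b(t)$.

### B. Example 2: A hexagon

Take the six-agent framework of [9, Sec. V]. It is a regular hexagon of unit circumradius centered at the origin, with six edges of length $1$ and six of length $\sqrt3$. Let $\mathbf Q$ be the rotation by $\pi/2$, and let $\mathbf d_i=b_0\cos(\omega t)\,\mathbf Q\mathbf p_i^*$. This rocking disturbance is matched and has zero mean.

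Since $\Psi$ is even, the minimizing primitive is $\mathbf W_i^*=(b_0/\omega)\sin(\omega t)\,\mathbf Q\mathbf p_i^*$. For $\nu=1$, we find $K=3\sqrt6\,(1+\sqrt3)\,b_0^2/\omega^2$. Under the smooth adaptive law (10), the root-mean-square radius therefore satisfies

$$
\frac{\rho(t)}{\sqrt6}\sim\Big(\frac{3(1+\sqrt3)}{2}\,\frac{k_pb_0^2}{\omega^2}\,t\Big)^{1/3}
$$

from every initial condition. Under (18), the radius stays bounded.

## VI. Conclusions

We studied the size of a leaderless bearing-only formation under bounded disturbances whose scaling part has a bounded integral. For laws of order $\nu$, one functional of the matched disturbance determines the size up to constant factors. Every persistent matched disturbance forces growth of at least $t^{1/(2+\nu)}$, and periodic ones with zero mean attain this rate. The adaptive sliding-mode law keeps its gains and the size bounded and drives the formation error to zero. The results do not exclude collisions during the transient, and they do not cover directed sensing graphs.

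## Appendix: Proofs

### A. Proof of Corollary III.1

Given $\tau\ge1$, put $\boldsymbol\xi=\tau\mathbf w_\tau$. Then $\|\boldsymbol\xi\|\le\beta\tau$ and $\mathbf w-\dot{\boldsymbol\xi}=\mathbf w_\tau$. The pair $((1+\beta)\tau,\boldsymbol\xi)$ is admissible, so

$$
\Phi_1(t)\le(1+\beta)\tau+2\int_0^t\|\mathbf w_\tau\|^2 .
$$

Conversely, suppose that $\mathbf w=\dot{\boldsymbol\xi}+\mathbf y$. Let $\varphi(t)=e^{-t/\tau}/\tau$ for $t\ge0$, so that $\mathbf w_\tau=\varphi*\mathbf w$. Integration by parts gives

$$
\mathbf w_\tau=\varphi*\mathbf y+\frac{\boldsymbol\xi-\varphi*\boldsymbol\xi}{\tau}-\varphi\,\boldsymbol\xi(0).
$$

Since $\int_0^\infty\varphi=1$, Young's convolution inequality in $L^2(0,t)$ yields

$$
\|\mathbf w_\tau\|_{L^2}\le\|\mathbf y\|_{L^2}+\frac2\tau\|\boldsymbol\xi\|_{L^2}+\frac{\|\boldsymbol\xi(0)\|}{\sqrt{2\tau}}. \tag{23}
$$

For an admissible pair, this implies $\tau+\int_0^t\|\mathbf w_\tau\|^2\le12J(\tau,\boldsymbol\xi)$. Now (16) follows from Theorem III.1.

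If $\mathbf w_1$ is square integrable, take $\tau=1$ in (16) to see that $\rho$ is bounded. Conversely, if $\rho$ is bounded, then $\int_0^\infty D<\infty$ by Lemma III.1. By (12), $\boldsymbol\delta$ and $\mathbf u$ are square integrable. Apply (23) with $\tau=1$, $\boldsymbol\xi=\boldsymbol\delta$ and $\mathbf y=-\boldsymbol\Pi\mathbf u$. ∎

### B. Proof of Theorem III.2

The proof is an averaging argument over one period. By Corollary III.2 i and ii, $\boldsymbol\delta$ is bounded, $s\to+\infty$, and $s\asymp t^{1/(2+\nu)}$ for large $t$. Since $\mathbf z_k=s\ell_k\mathbf g_k^*+\mathbf H_k\boldsymbol\delta$, eventually $\mathbf z_k\ne\mathbf 0$, and $\|\mathbf g_k-\mathbf g_k^*\|=O(1/s)$. This proves the last claim.

*Step 1: the input at large size.* By (3),

$$
s\boldsymbol\eta_k=-\ell_k^{-1}\mathbf P_{\mathbf g_k^*}\mathbf H_k\boldsymbol\delta+o(1).
$$

Under (10), $\boldsymbol\eta_k\to\mathbf 0$ forces $\gamma_k\to0$, so $\mathbf v_k=(k_p+o(1))\boldsymbol\eta_k$. The map $\mathbf x\mapsto\|\mathbf x\|^{\nu-1}\mathbf x$ is uniformly continuous on bounded sets. Hence, for both laws,

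$$
s^\nu\mathbf u=-\frac{a}{1+\nu}\nabla\Psi(\boldsymbol\delta)+o(1),\qquad s^{1+\nu}D=a\Psi(\boldsymbol\delta)+o(1). \tag{24}
$$

The second relation follows from the first, using $sD=-\boldsymbol\delta^\top\mathbf u$ and $\boldsymbol\delta^\top\nabla\Psi(\boldsymbol\delta)=(1+\nu)\Psi(\boldsymbol\delta)$. Note that $\nabla\Psi$ takes values in $\mathcal X$.

*Step 2: convergence of the error.* Let $\mathbf e=\boldsymbol\delta-\mathbf W^*$, $\mathbf e_j=\mathbf e(jT)$, and

$$
\bar\Psi(\mathbf x)=\frac1T\int_0^T\Psi(\mathbf W^*(t)+\mathbf x)\,dt .
$$

On $\mathcal X$, this function is strictly convex and has its minimum at $\mathbf 0$.

The function $\mathbf e$ is bounded, and $\dot{\mathbf e}=\boldsymbol\Pi\mathbf u\to\mathbf 0$. Since $s$ is Lipschitz and tends to infinity, $s(t)/s(jT)\to1$ uniformly for $t\in[jT,(j+1)T]$. Integrating $\dot{\mathbf e}$ over one period and using (24) gives

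$$
\mathbf e_{j+1}=\mathbf e_j-h_j\big(\nabla\bar\Psi(\mathbf e_j)+o(1)\big),\qquad h_j=\frac{aT}{(1+\nu)\,s(jT)^\nu}.
$$

Here $h_j\to0$, and $\sum_jh_j=\infty$ because $\nu/(2+\nu)<1$. By convexity, $\mathbf e_j^\top\nabla\bar\Psi(\mathbf e_j)\ge\bar\Psi(\mathbf e_j)-\bar\Psi(\mathbf 0)$. Therefore

$$
\|\mathbf e_{j+1}\|^2\le\|\mathbf e_j\|^2-2h_j\big(\bar\Psi(\mathbf e_j)-\bar\Psi(\mathbf 0)+o(1)\big).
$$

Fix $\epsilon>0$. There is $c_\epsilon>0$ such that, for all large $j$, $\|\mathbf e_j\|^2$ drops by at least $c_\epsilon h_j$ whenever $\|\mathbf e_j\|\ge\epsilon$. So the sequence visits the ball of radius $\epsilon$ infinitely often. Its steps tend to zero and its norm decreases outside that ball, so $\limsup_j\|\mathbf e_j\|\le\epsilon$. Hence $\mathbf e_j\to\mathbf 0$, and $\dot{\mathbf e}\to\mathbf 0$ gives $\mathbf e(t)\to\mathbf 0$.

*Step 3: the constant.* Since $F$ and $\boldsymbol\delta$ are bounded, $A/s\to1$ and $\rho/s\to1$. By (24) and Step 2,

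$$
\frac{d}{dt}A^{2+\nu}=(2+\nu)A^{1+\nu}D=(2+\nu)\,a\,\Psi(\mathbf W^*(t))+o(1).
$$

Integrating gives $A(t)^{2+\nu}/t\to(2+\nu)aK$, which proves (17). ∎
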